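# The Price of Instance Adaptivity in Multiple-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far instance-dependent bounds can be improved for selecting $K$ out of $n$ arms with aggregate regret at most $\epsilon$. Chen, Chen, Zhang and Zhou (2017) bounded the sample complexity by a hardness parameter, and proved a matching lower bound on particular instances. We show that no parameter gives a bound that is tight on every instance, and we determine the unavoidable loss. Let OPT be the cost, on a given instance, of the best algorithm that is correct on all instances. If the rewards lie in a common set of $m$ values, the best guarantee available to a single algorithm is $\mathrm{OPT}^{2-2/m}$, up to logarithmic factors and a constant factor in $\epsilon$. The exponent is $1$ for Bernoulli rewards, $4/3$ for three-valued rewards, and $2$ for general bounded rewards. For $n=2K$, the ratio to OPT can be as large as $\epsilon^{-2+4/m}$, and this is tight in the same sense. The matching algorithm is analyzed for means in $[1/4,3/4]$, a range that contains all our hard instances.

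## 1 Introduction

An agent who tests many alternatives, such as crowd workers or website designs, is often content with a set whose average quality is nearly the best possible. The feedback is often richer than one bit. A worker may answer correctly, answer wrongly or skip, and a visitor may give one to five stars. We show that the number of possible responses decides how well one strategy can adapt to the difficulty of the instance.

Formally, an instance $\nu=(\mathcal D_1,\dots,\mathcal D_n)$ consists of $n$ unknown distributions on $[0,1]$, with means $\theta_i$ and variances $\sigma_i^2$. A pull of arm $i$ returns an independent sample from $\mathcal D_i$. Let $K\le n/2$, and for the analysis order the arms so that $\theta_1\ge\dots\ge\theta_n$. The *aggregate regret* of a set $T$ of $K$ arms is
$$\mathcal R_T=\frac1K\Big(\sum_{i\le K}\theta_i-\sum_{i\in T}\theta_i\Big),$$
and $T$ is *$\epsilon$-top-$K$* if $\mathcal R_T\le\epsilon$. An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it stops almost surely and returns an $\epsilon$-top-$K$ set with probability at least $1-\delta$.

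Zhou, Chen and Li [20] showed that the worst-case complexity is $\Theta(n/\epsilon^2)$ for constant $\delta$. Chen, Chen, Zhang and Zhou [4] introduced a hardness parameter $H=H^{(t,\epsilon)}\le n/\epsilon^2$, computed from the gaps between the means, and gave an algorithm with $O(H\log\frac1{\epsilon\delta})$ pulls. They proved that the factor $\log\epsilon^{-1}$ is needed on some instances, and interpreted it as the expense of adapting to the instance. They also noted that their lower bound does not cover every instance. One may hope that a finer parameter would close this gap. We show that this is impossible as soon as rewards take three values.

The reason is that aggregate regret can be verified by spot checks, so checking an answer may be much cheaper than finding it. With a third reward value, the frequency of that value can act as a *tag* that identifies an arm long before its mean is known. An algorithm designed for one instance reads the tags, proposes an answer and checks it. The check keeps it correct on all other instances. A general algorithm must learn what every tag means.

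With $m$ reward values, tags have $m-2$ free coordinates. Reading one of $k$ tags takes about $k^{2/(m-2)}$ pulls, so $N$ pulls suffice to read $k=N^{1-2/m}$ of them. Learning their meanings can cost $kN$ pulls. Most of our work goes into showing that no instance is worse than this example.

### 1.1 Summary of Main Results

Following [5], the *cost* of an algorithm on $\nu$ is its expected number of pulls when the arms are presented in uniformly random order. Let $\mathrm{OPT}_\epsilon(\nu)$ be the infimum of this cost over all $(\epsilon,0.1)$-correct algorithms. Thus $\mathrm{OPT}_\epsilon(\nu)$ is the largest valid lower bound for the instance $\nu$.

Let $X$ be a known set of $m$ reward values with $\{0,1\}\subseteq X\subseteq[0,1]$. We also allow $X=[0,1]$, in which case $m=\infty$. Let $\mathcal I_X$ be the class of instances whose arms are supported on $X$ and have means in $[1/4,3/4]$. The notation $\tilde O$ hides a constant depending on $m$ and a fixed power of $\log\frac n{\epsilon\delta}$.

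**Theorem 1.** *There is an absolute constant $\lambda$ such that, for every $X$ and all $\epsilon,\delta\in(0,1)$, some $(\epsilon,\delta)$-correct algorithm has cost*
$$\tilde O\Big(N\cdot\min\Big\{K,\ N^{1-2/m},\ \Big(\frac n{K\epsilon^2}\Big)^{1-2/m}\Big\}\Big),\qquad N=1+\mathrm{OPT}_{\epsilon/\lambda}(\nu),$$
*on every $\nu\in\mathcal I_X$.*

The lower bound loses no logarithmic factor, and it holds for every constant rescaling of $\epsilon$, including none.

**Theorem 2.** *Fix $X$ with $m\ge3$, and a constant $\lambda\ge1$. Suppose that $N\ge n\ln n$, or that $n=2K$ and $K\le N^{1-2/m}$. Then there are $\epsilon>0$ and a finite family of instances in $\mathcal I_X$, all with the same multiset of means, such that:*

*(a) every instance in the family has $\mathrm{OPT}_{\epsilon/\lambda}=O(N)$;*

*(b) every $(\epsilon,0.1)$-correct algorithm has cost $\Omega(N\min\{K,N^{1-2/m}\})$ on some instance in the family.*

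The two theorems match for all $K\le n/2$ and $N\ge n\ln n$. In particular, if a hardness parameter is a lower bound on every instance, then no algorithm is bounded by a power of it below $2-2/m$, even up to logarithmic factors. This holds even if the parameter depends on the full reward distributions. The following special case is the easiest to compare with [4].

**Corollary 3.** *Let $m\ge3$, $\epsilon\le1/32$, $n=2K$ and $K\le(32\epsilon)^{-2+4/m}$. There is a family of instances in $\mathcal I_X$ with means $\frac12\pm2\epsilon$, each with $\mathrm{OPT}_\epsilon=O(\epsilon^{-2})$, such that every $(\epsilon,0.1)$-correct algorithm has cost $\Omega(n\epsilon^{-2})$ on one of them.*

On this family $H=\Theta(n/\epsilon^2)$. No single algorithm beats $H$ throughout the family by more than a constant factor, yet each member can be solved at the cost of measuring one arm. For the largest allowed $K$, the ratio to OPT is $\Omega(\epsilon^{-2+4/m})$. Theorem 1 gives the ratio $\tilde O(\epsilon^{-2+4/m})$ whenever $n=2K$.

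| Rewards | Best guarantee | Largest ratio for $n=2K$ |
|---|---|---|
| Bernoulli | $\mathrm{OPT}$ | $1$ |
| three values | $\mathrm{OPT}^{4/3}$ | $\epsilon^{-2/3}$ |
| $m$ values | $\mathrm{OPT}^{2-2/m}$ | $\epsilon^{-2+4/m}$ |
| arbitrary in $[0,1]$ | $\mathrm{OPT}^2$ | $\epsilon^{-2}$ |

The entries ignore logarithmic factors and the constant rescaling of $\epsilon$.

### 1.2 Review of and Comparison with Related Works

The closest work is [4], whose model we use unchanged. For exact identification with Gaussian rewards, near instance optimality is achievable. Chen, Li and Qiao [5] attain it for the top $K$ arms within doubly logarithmic factors, and related lower bounds appear in [17]. The gap-entropy conjecture for the best arm was recently settled [2, 19]. A footnote in [5] observes that general distributions with close means may be easy to tell apart. Our example combines this observation with the low cost of checking aggregate regret.

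For a fixed instance and $\delta\to0$, optimal algorithms are known for problems with several correct answers [7] and for nonparametric best-arm identification [1]. Those results concern the coefficient of $\log\delta^{-1}$, whereas our gap occurs at constant confidence. Tao et al. [18] obtain instance-wise guarantees for the number of misclassified arms relative to a known threshold.

Polynomial obstructions to instance optimality are known in other models. Chen, Gopi, Mao and Schneider [6] find a ratio $\tilde\Theta(\sqrt n)$ for top-$K$ ranking from pairwise comparisons. The papers [3, 11] study query algorithms that know their input up to relabeling. To our knowledge, neither a polynomial obstruction for the present problem nor its dependence on $m$ was known.

Several of our tools are borrowed. Lemma 1 is a form of the Hellinger chain rule [9, 12]. The comparison with a symmetric instance in Lemma 4 is in the spirit of [5, 17]. We also use subsampling at geometrically spaced rates as in [13], threshold sampling [8], Assouad's method, and Levin's work investment strategy (see [10]). Lee and Valiant [14] give optimal bounds for the related task of estimating the fraction of positive coins in a population. Learning a decision rule from the population of arms is an empirical Bayes idea that goes back to Robbins [16].

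## 2 Consequences of a Fast Algorithm

In this section we derive two properties of any instance on which some correct algorithm is fast. Section 4 uses only identity (1) and Lemma 1, and can be read directly after them.

For a vector $x$ and a set $T$, write $x(T)=\sum_{i\in T}x_i$. For a level $c$, define
$$\ell_c(T)=\sum_{i\in T}(c-\theta_i)_++\sum_{i\notin T}(\theta_i-c)_+ .$$
Since $\ell_c(T)=\sum_i(\theta_i-c)_+-\sum_{i\in T}(\theta_i-c)$, every set of size $K$ satisfies
$$\ell_c(T)=K\mathcal R_T+\ell_c([K]),\qquad\text{and}\qquad \ell_c([K])=0\ \text{ for } c\in[\theta_{K+1},\theta_K].\tag{1}$$

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. We use the standard inequalities $h^2/2\le\mathrm{TV}\le h$, $h^2\le\chi^2$ and $|\sqrt{p(E)}-\sqrt{q(E)}|\le h(p,q)$. The next lemma is proved in the Appendix.

**Lemma 1.** *Suppose an algorithm stops almost surely on $\nu$ and $\nu'$, with output laws $P$ and $P'$. If $n_i$ is its number of pulls of arm $i$, then*
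$$h^2(P,P')\le10\sum_i\mathbf E_\nu[n_i]\,h^2(\mathcal D_i,\mathcal D_i').$$

From here to the end of Section 3, let $\epsilon\le1/100$ and $B=\epsilon K$. Unless stated otherwise, $\nu\in\mathcal I_X$. Fix an $(\epsilon,0.1)$-correct algorithm $\mathcal A^*$ that first shuffles the arms and has cost at most $1+\mathrm{OPT}_\epsilon(\nu)$. Let $S$ be its output on $\nu$, and let $w_i$ be its expected number of pulls of arm $i$. These objects appear only in the analysis.

### 2.1 Stable Levels

Define $\tau_i(x)=\sigma_i^2/x^2+1/x$, with $\tau_i(0)=\infty$. This is roughly the number of pulls needed to estimate $\theta_i$ within $x$. It is decreasing, and $\tau_i(ax)\ge\tau_i(x)/a^2$ for $a\ge1$.

**Lemma 2.** *If $\theta_i+z\in[0,1]$, there is a distribution $\mathcal D'$ on $X$ with mean $\theta_i+z$ and $h^2(\mathcal D_i,\mathcal D')\le16/\tau_i(|z|)$.*

*Proof.* Assume $z\ne0$. If $|z|\le\sigma_i^2$, reweight $\mathcal D_i$ by the density $1+z(x-\theta_i)/\sigma_i^2$. Then $\chi^2=z^2/\sigma_i^2\le2/\tau_i(|z|)$. Otherwise, mix $\mathcal D_i$ with a point mass at $0$ or $1$. The weight needed is at most $4|z|$, so $h^2\le8|z|\le16/\tau_i(|z|)$. $\square$

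**Definition.** A level $c\in[0,1]$ is *$b$-stable* if both of the following hold.

- **(S1)** $\ell_c([K])\le bB$.
- **(S2)** Whenever $J\subseteq[n]$ and numbers $x_i\in(0,1]$ satisfy $x_i\ge|\theta_i-c|$ for $i\in J$ and $\sum_{i\in J}w_i/\tau_i(x_i)\le10^{-5}$, we have $x(J)\le bB$.

Let $G(c)=\sum_{i\le K}(c-\theta_i)_+$.

**Lemma 3.** *There is $c_0\in[0.2,0.8]$ with $G(c_0)\le5B$ and the following property. If $r\ge c_0$ and $G(r)\le bB$, then every $c\in[c_0,(c_0+r)/2]\cap[0,1]$ is $(b+50)$-stable. In particular, $c_0$ is $55$-stable.*

*Proof.* Let $F(y)$ be the sum of the $K$ largest coordinates of $y$. Suppose that $\theta+z\in[0,1]^n$ and $\sum_iw_i/\tau_i(|z_i|)\le2\cdot10^{-4}$. The vector $-z/4$ satisfies the same two conditions.

By Lemmas 1 and 2, each of $\theta+z$ and $\theta-z/4$ is the mean vector of an instance on which the output law of $\mathcal A^*$ is within total variation $0.2$ of the law of $S$. So $S$ is $\epsilon$-top-$K$ for each of them with probability at least $0.7$, and some set $S_0$ is $\epsilon$-top-$K$ for both. Thus
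$$(\theta+z)(S_0)\ge F(\theta+z)-B,\qquad(\theta-z/4)(S_0)\ge(\theta-z/4)([K])-B.$$
Add four times the second inequality to the first, and use $\theta(S_0)\le\theta([K])$. This gives
$$F(\theta+z)-(\theta+z)([K])\le5B.\tag{2}$$

Call $z$ *invisible* if $\theta+z\in[0,1]^n$ and $\sum_iw_i/\tau_i(|z_i|)\le10^{-4}$. Put
$$G_z^+(c)=\sum_{i\le K}(c-\theta_i-z_i)_+,\qquad G_z^-(c)=\sum_{i>K}(\theta_i+z_i-c)_+ .$$
Given invisible $z$ and $z'$, apply (2) to the vector that equals $z$ on $[K]$ and $z'$ elsewhere. By (1) for the perturbed means, $G_z^+(c)+G_{z'}^-(c)\le5B$ when $c$ is the $K$-th largest perturbed mean. Hence every closed left half-line $\{G_z^+\le5B\}$ meets every closed right half-line $\{G_{z'}^-\le5B\}$. All these half-lines therefore share a point $c_0$. Taking $z=0$ gives $G(c_0)\le5B$ and $1/4-5\epsilon\le c_0\le3/4+5\epsilon$.

Now let $r$ and $c$ be as in the statement. Property (S1) follows from $\ell_c([K])\le G(r)+G_0^-(c_0)$.

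For (S2), move the mean of each $i\in J$ by $3x_i$, down if $i\le K$ and up otherwise, truncating at $0$ and $1$. The resulting $z$ is invisible. A truncated arm contributes at least $1/5\ge x_i/5$ to $G_z^+(c_0)+G_z^-(c_0)$. An untruncated arm $i>K$ contributes $\theta_i+3x_i-c_0\ge x_i$. An untruncated arm $i\le K$ satisfies
$$(r-\theta_i)+(c_0-\theta_i+3x_i)\ge2(c-\theta_i)+3x_i\ge x_i .$$
Therefore $x(J)\le G(r)+5G_z^+(c_0)+5G_z^-(c_0)\le(b+50)B$. $\square$

### 2.2 Exchanging Similar Arms

If a set of similar arms contains even one arm that $\mathcal A^*$ rarely pulls, then $\mathcal A^*$ treats all of them alike.

**Lemma 4.** *Let $Q$ be a set of arms with pairwise Hellinger distances at most $d$, and let $a\in Q$. If $\pi$ transposes two arms of $Q$, then the laws of $S$ and $\pi S$ are within Hellinger distance $19d\sqrt{w_a}$.*

*Proof.* First let $\pi=(i\ a)$, and replace $\mathcal D_a$ by $\mathcal D_i$. Because $\mathcal A^*$ shuffles, its output law on the new instance is invariant under $\pi$. By Lemma 1, this law is within $d\sqrt{10w_a}$ of the law of $S$. So the laws of $S$ and $\pi S$ are within $2d\sqrt{10w_a}$. Every transposition in $Q$ is a product of at most three transpositions involving $a$, and the triangle inequality finishes the proof. $\square$

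## 3 An Algorithm for $m$-Valued Rewards

We obtain Theorem 1 from the following statement by replacing $\epsilon$ with $\epsilon/\lambda$.

**Theorem 4.** *For an absolute constant $\lambda\ge100$, Algorithm 3 is $(\lambda\epsilon,\delta)$-correct. On $\nu\in\mathcal I_X$, its cost obeys the bound of Theorem 1 with $N=1+\mathrm{OPT}_\epsilon(\nu)$.*

The algorithm partitions the arms into few groups, inside which $\mathcal A^*$ makes no useful distinction. It then audits a random sample of arms, large enough to evaluate all sets built from these groups. Both steps refer to a level $c$, and an outer search finds a stable one.

Let $L=\lceil C_m\ln\frac n{\epsilon\delta}\rceil$, where $C_m$ is a sufficiently large constant depending only on $m$. The subroutines receive a budget $N\le n/\epsilon^2$ that is a power of two. Call $N$ *sufficient* if $N\ge10^6\sum_iw_i$. Set
$$W=\min\Big\{N,\frac n{K\epsilon^2}\Big\},\quad M=\min\{K,W^{1-2/m}\},\quad D=\Big\lfloor\frac{\log_2W}m\Big\rfloor,\quad q_t=L^2N4^{-t}.$$
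If $M=K$, we are in the *direct case*: we skip the grouping step and set $\eta=0$. Otherwise we set $\eta=B/(L^4q_D)$. Since $W^{2/m}/4\le4^D\le W^{2/m}$, in both cases
$$q_D\ge L^2M,\qquad\eta\le B,\qquad\frac{WB}{\max\{\epsilon,\eta\}}\le4L^6NM.\tag{3}$$

### 3.1 Grouping the Arms

The exponent $m-2$ enters through the following lemma, proved in the Appendix.

**Lemma 5.** *For finite $m$, the distributions on $X$ with a given mean have a Hellinger $2^{-t}$-net of size $O_m(2^{t(m-2)})$.*

The *breakpoints* are $c$ and the points $c\pm2^jB/n$ for $j\ge0$. The open intervals between consecutive breakpoints are *bands*. Only $O(L)$ breakpoints lie in $[0,1]$. For finite $m$, let $\Gamma$ be the set of distributions on $X$ whose mean is a breakpoint, and let $\Gamma_t$ be a $2^{-t}$-net of $\Gamma$ of size $O_m(L2^{t(m-2)})$. For $m=\infty$ we have $D=0$, and no net is needed.

**Algorithm 1: Group$(c)$**

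1. Give each arm an independent *rate* $\rho_i$, with $\Pr[\rho_i=2^{-j}]=2^{-j}$ for $j\ge1$. Fail if some rate is below $2^{-L}$. All arms start active.
2. For $t=0,1,\dots,D$:
   - If $t=0$, give all arms the same label.
   - If $t\ge1$, pull each active arm $2m4^tL$ times, failing if a reward outside $X$ appears. Let $\hat p$ be its empirical distribution. If $\hat p$ is within $2^{-t}$ of $\Gamma$, label the arm by a nearest point of $\Gamma_t$. Otherwise label it by the band containing the mean of $\hat p$.
   - Split the active arms into classes with equal rate and label. A class becomes a *group*, and its arms become inactive, if its label is a band, if it has more than $q_t$ arms, or if $t=D$.

Groups labeled by a band are *band groups*, and the others are *cell groups*. The groups are *accurate* if every arm of a band group has its mean in that band, and every cell group formed in round $t$ has Hellinger diameter at most $6\cdot2^{-t}$.

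**Lemma 6.** *On every instance, Group uses $O_m(L^6NM)$ pulls and forms at most $L^2q_D$ groups. On $\nu\in\mathcal I_X$, it returns accurate groups with probability at least $0.99$.*

*Proof.* There are at most $L$ rounds, each with $O_m(L^2M)$ classes. So the number of groups is at most $L^4M\le L^2q_D$. A class that survives round $t$ has at most $q_t$ arms, and they cost $O_m(q_t4^tL)=O_m(L^3N)$ pulls in the next round. This gives the bound on pulls.

The Chernoff bound and the inequality $\mathrm{KL}\ge h^2$ show that $s$ samples give $|\sqrt{\hat p_x}-\sqrt{p_x}|\le a$ except with probability $2e^{-sa^2}$. Hence, with probability at least $0.99$, no rate is below $2^{-L}$ and every estimate in every round $t$ is within $2^{-t}$ of the truth.

On this event, an arm with a label in $\Gamma_t$ is within $3\cdot2^{-t}$ of its label. For an arm with a band label, the segment from $\hat p$ to its true distribution stays within $2^{-t}$ of $\hat p$, by convexity of $h^2$. The segment therefore avoids $\Gamma$, so both means lie in the same band. In round $0$ the diameter is at most $\sqrt2$. $\square$

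### 3.2 Auditing the Arms

We use the empirical Bernstein bound in the following form.

**Fact** (Maurer and Pontil [15], Theorems 4 and 10). *From $s\ge2$ samples of a distribution on $[0,1]$ with unknown variance $\sigma^2$, one can compute an interval that, with probability at least $1-e^{-L}$, contains the mean and has length $O(\sigma\sqrt{L/s}+L/s)$.*

For each arm define $I_i(0)=[0,1]$ and intervals $I_i(t)$ for $t=1,2,4,\dots,N$. Here $I_i(t)$ is computed from $O(tL)$ fresh pulls and intersected with its predecessor. If the intersection is empty, take any point of the predecessor. With probability at least $1-nLe^{-L}$, all intervals are *accurate*, meaning that
$$\theta_i\in I_i(t)\qquad\text{and}\qquad\tau_i(|I_i(t)|)\ge t .$$
We regard the intervals as generated in advance, and pay only for those we inspect.

Fix $c\in[0,1]$ and a margin $\phi\in[\epsilon,1]$. The *final interval* $I_i$ of arm $i$ is the first interval $I$ in its sequence with $|I|\le\max\{\phi,\operatorname{dist}(c,I)\}$. If there is none, the arm is *capped* and $I_i=I_i(N)$. Put
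$$u_i=(c-\phi-\min I_i)_+,\qquad v_i=(\max I_i-c-\phi)_+ .$$
These bound the losses from accepting and from rejecting arm $i$. Indeed, for accurate intervals,
$$c-\phi-u_i\le\theta_i\le c+\phi+v_i.\tag{4}$$
An arm is *heavy* if $\max\{u_i,v_i\}\ge\eta$, and *light* otherwise.

**Algorithm 2: Audit$(c,\phi)$.** For each arm $i$:

1. Draw $U_i$ uniformly from $[0,1]$.
2. Inspect its intervals in order. Stop on reaching the final interval, or earlier if an interval lies inside $(c-\eta U_i,\,c+\eta U_i)$.
3. If the arm is heavy, report $\hat u_i=u_i$ and $\hat v_i=v_i$. Otherwise report $\hat u_i=\eta\,\mathbf 1\{u_i\ge\eta U_i\}$ and $\hat v_i=\eta\,\mathbf 1\{v_i\ge\eta U_i\}$.

An early stop implies $u_i,v_i<\eta U_i$, so the arm is light and both reports are zero. Step 3 can therefore always be carried out, and the heavy arms are known.

**Lemma 7.** *Suppose that $N$ is sufficient, the intervals are accurate, and some $b$-stable level $c'$ with $b\ge1$ satisfies $|c-c'|\le\phi$. Then:*

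*(a) uncapped arms have $u_i\le2(c-\theta_i)_+$ and $v_i\le2(\theta_i-c)_+$;*

*(b) the sum of $u_i+v_i$ over capped arms is at most $bB$;*

*(c) Audit uses $O(bL^8NM)$ pulls in expectation over the $U_i$.*

*Proof.* (a) If $|I_i|\le\phi$, then $u_i\le(c-\theta_i)_+$. If $|I_i|\le\operatorname{dist}(c,I_i)$ and $u_i>0$, then $I_i$ lies below $c$ and $u_i\le2\operatorname{dist}(c,I_i)\le2(c-\theta_i)$. The argument for $v_i$ is symmetric.

(b) For a capped arm, $\phi$ and $\operatorname{dist}(c,I_i)$ are both less than $|I_i|$. Thus $x_i=\min\{1,3|I_i|\}$ is at least $u_i+v_i$ and at least $|\theta_i-c'|$. Also $\tau_i(x_i)\ge N/9$. Since $N$ is sufficient, (S2) applies to the set of capped arms.

(c) For $s\in[\epsilon,1]$, let
$$\Sigma(s)=\sum_{i:\,|\theta_i-c'|\le s}\min\{N,\tau_i(s)\},\qquad k=\lfloor bB/s\rfloor+1 .$$
Fewer than $k$ arms in this sum have $\tau_i(s)\ge10^5kw_i$, since $k$ such arms would violate (S2) with $x_i=s$. They contribute at most $kN$, and the remaining arms contribute at most $10^5k\sum_iw_i\le kN$. We also have $\Sigma(s)\le2n/s^2\le2\frac n{K\epsilon^2}\cdot\frac Bs$. Together these give
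$$\Sigma(s)\le2N+2bWB/s.\tag{5}$$

Let $s_i$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $\max\{\phi,|\theta_i-c'|,\eta U_i\}$. We claim that inspection stops by the first interval $I$ with $|I|\le s_i/8$. If $I$ is not final, then $\phi$ and $\operatorname{dist}(c,I)$ are below $s_i/8$. Hence $I\subset(c-s_i/4,c+s_i/4)$ and $|\theta_i-c'|<3s_i/8$. The definition of $s_i$ then forces $\eta U_i>s_i/2$, so we stop early.

Consequently arm $i$ costs nothing if $s_i\ge8$, and $O(L\min\{N,\tau_i(\min\{s_i,1\})\})$ otherwise. The event $s_i=s$ requires $|\theta_i-c'|\le\min\{s,1\}$ and $\eta U_i\le s$. Summing over dyadic $s\in[\epsilon,4]$ and using (5), the expected cost is at most
$$O(L)\sum_s\min\{1,s/\eta\}\,\Sigma(\min\{s,1\})=O(L^2)\Big(N+\frac{bWB}{\max\{\epsilon,\eta\}}\Big).$$
Now apply (3). $\square$

### 3.3 Selecting from the Groups

Run Group and Audit with independent randomness and separate pulls. Order each group by the order in which its arms were presented. A set $T$ is a *candidate* if, in every group, the light arms of $T$ form an initial segment of the light arms of that group. Heavy arms are unrestricted. In the direct case all arms are heavy, so every set is a candidate.

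**Lemma 8.** *On every instance, given the groups and the intervals, the following holds with probability at least $1-e^{-L}$. Every candidate $T$ satisfies*
$$\hat u(T)\le2u(T)+B\qquad\text{and}\qquad u(T)\le2\hat u(T)+2B,$$
*and the same inequalities hold for $v$.*

*Proof.* Heavy arms are reported exactly, so it suffices to treat the light part of $T$, and we may assume $\eta>0$. The reports of light arms are independent, unbiased, and lie in $\{0,\eta\}$. The Chernoff bound with parameter $\pm1/\eta$ shows that each inequality fails with probability at most $e^{-B/\eta}=e^{-L^4q_D}$. By Lemma 6 there are at most $(n+1)^{L^2q_D}\le e^{L^3q_D}$ light parts. A union bound finishes the proof. $\square$

Call a pair of candidates $(T,T')$ a *cover* if $|T|\ge K$, $|T'|\ge n-K$ and $T\cup T'=[n]$. The key lemma says that candidates can imitate $\mathcal A^*$.

**Lemma 9.** *Let $N$ be sufficient, and let $c'\in[c,c+\phi]$ be $b$-stable with $b\ge1$. There is an event of probability at least $0.9$, determined by the rates, on which the following holds whenever the groups and intervals are accurate. Some candidate $T$ has $|T|\ge K$ and $u(T)=O(bB)$. If $c=c'$, some cover has $u(T)+v(T')=O(bB)$. The constants are absolute.*

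*Proof.* In the direct case take $T=[K]$ and its complement, and use (S1) and Lemma 7. We now treat the other case.

*A random rounding of $\mathcal A^*$.* Put $y_i=(c-\theta_i)_+$ and $\bar y_i=\min\{y_i,B\}$. By (1) and (S1), $\mathcal R_S\le\epsilon$ implies $y(S)\le\ell_{c'}(S)\le(b+1)B$. Define
$$\alpha_i=\Pr[i\in S\mid\mathcal R_S\le\epsilon],\qquad\beta_i=\Pr[i\in S\text{ and }\bar y(S)\le(b+2)B].$$
Then $\sum_i\alpha_i=K$, $\sum_i\alpha_iy_i\le(b+1)B$ and $\sum_i\beta_i\bar y_i\le(b+2)B$. Let
$$T_0=\{i:\rho_i\le100\alpha_i\},\qquad T_1=\{i:\rho_i\le300\beta_i\}.$$
Call arm $i$ *busy in round $t$* if $w_i>10^{-7}4^t\rho_i$. Using $\min\{1,x\}\le\Pr[\rho_i\le x]\le2x$, we obtain three events.

1. With probability at least $0.99$, $y(T_0)+\bar y(T_1)=O(bB)$. This is Markov's inequality.
2. With probability at least $0.98$, $|T_0|\ge K$. All arms with $\alpha_i\ge1/100$ lie in $T_0$. If there are only $K-k$ of them, with $k\ge1$, the other arms have total $\alpha$ at least $k$. The number of those arms in $T_0$ is a sum of independent indicators with mean at least $100k$, and Chebyshev's inequality applies.
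3. With probability at least $0.99$, at most $q_t$ arms are busy in round $t$, for every $t\le D$. The expected number is at most $20N4^{-t}$, so the total failure probability is at most $20/L$.

Assume that all three occur.

*Cell groups.* Let $Q$ be a cell group of rate $\rho$, formed in round $t$. Suppose that it contains an arm $i\in T_0$, and also an arm that is not busy in round $t$. We claim that $Q\subseteq T_1$.

Take $j\in Q$, and let $\pi=(i\ j)$. With probability at least $0.9\alpha_i\ge0.009\rho$, the set $S$ is $\epsilon$-top-$K$ and contains $i$. In that case $j\in\pi S$ and $\bar y(\pi S)\le(b+2)B$. Lemma 4 therefore gives
$$\sqrt{\beta_j}\ge\sqrt{0.009\rho}-19\cdot6\cdot2^{-t}\sqrt{10^{-7}4^t\rho}\ge\sqrt{\rho/300},$$
which proves the claim.

A cell group whose arms are all busy in its round $t$ has at most $q_t$ arms, so it was formed in round $D$. Such groups contain at most $q_D$ arms altogether.

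*The candidate.* Let $T$ consist of:

- the heavy arms of $T_0$;
- all light arms of each cell group that meets $T_0$;
- all light arms of each band group above $c$;
- in each band group below $c$, an initial segment with as many light arms as $T_0$ has in that group.

Then $T$ is a candidate, and $|T|\ge|T_0|\ge K$.

By Lemma 7, capped arms contribute at most $bB$ to $u(T)$, and uncapped heavy arms contribute at most $2y(T_0)$. An uncapped light arm has $u_i\le\min\{2y_i,\eta\}\le2\bar y_i$. Those in entirely busy cell groups contribute at most $q_D\eta\le B$. Those in other cell groups contribute at most $2\bar y(T_1)$, by the claim. Those in bands above $c$ contribute nothing. Any two arms in one band satisfy $y_i\le2y_j+B/n$, so those in bands below $c$ contribute at most $4y(T_0)+2B$. Hence $u(T)=O(bB)$.

*The cover.* If $c=c'$, repeat the argument with the same rates, replacing $S$ by its complement, $K$ by $n-K$, $y_i$ by $(\theta_i-c)_+$ and $\alpha_i$ by $1-\alpha_i$, and exchanging "above" with "below". This gives sets $T_0'$ and $T'$ with $|T'|\ge n-K$ and $v(T')=O(bB)$. The total failure probability is at most $0.08$.

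One of $\alpha_i$ and $1-\alpha_i$ is at least $1/2$, so $T_0\cup T_0'=[n]$. Thus $T\cup T'$ contains all heavy arms and all cell groups. The light arms of a band group lie entirely in $T$ or entirely in $T'$. So $(T,T')$ is a cover. $\square$

We combine these steps in a subroutine **Probe$(c,\phi)$**. It performs $L$ independent trials, each running Group and Audit. A trial is abandoned if Group fails or if the trial would exceed $L^{10}NM$ pulls. Minimizing over all completed trials, Probe returns
$$\Phi_1=\min_{T\text{ candidate},\ |T|\ge K}\hat u(T),\qquad\Phi_2=\min_{(T,T')\text{ cover}}\big(\hat u(T)+\hat v(T')\big).$$
Both values are $\infty$ if no trial is completed. For a minimizing cover, Probe also returns a set $\hat S$ of size $K$ with $[n]\setminus T'\subseteq\hat S\subseteq T$.

**Lemma 10.** *There is an absolute constant $C_1\ge1$ such that each of the following holds with probability at least $1-2^{-L}$.*

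*(a) On every instance, $G(c-\phi)\le2\Phi_1+2B$ and $K\mathcal R_{\hat S}\le2\Phi_2+4B+2\phi K$.*

*(b) Suppose that $\nu\in\mathcal I_X$, $N$ is sufficient, and $c'\in[c,c+\phi]$ is $b$-stable with $1\le b\le L$. Then $\Phi_1\le C_1bB$. If $c=c'$, then also $\Phi_2\le C_1bB$.*

*Proof.* (a) Except with probability $2nL^2e^{-L}\le2^{-L}$, every completed trial has accurate intervals and satisfies Lemma 8. By (4), $|T|\ge K$ implies $G(c-\phi)\le u(T)$. Pairing the arms of $[K]\setminus\hat S\subseteq T'$ with those of $\hat S\setminus[K]\subseteq T$ and using (4) gives $K\mathcal R_{\hat S}\le u(T)+v(T')+2\phi K$. Now apply Lemma 8.

(b) By Lemma 6, Lemma 7(c) and Markov's inequality, a trial with accurate intervals exceeds its limit with probability $O_m(1/L)$. By Lemmas 6, 8 and 9, each trial is therefore completed and attains the stated bounds with probability at least $1/2$. The trials are independent. $\square$

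### 3.4 The Main Algorithm

Let $b_1=110C_1+56$.

**Algorithm 3: CompetitiveTopK$(n,K,\epsilon,\delta)$**

1. For $N=1,2,4,\dots$ with $N\le n/\epsilon^2$:
   - Set $[l,r]=[0,1]$.
   - While $r-l>3\epsilon$, put $\phi=(r-l)/3$ and $c=l+2\phi$, and call Probe$(c,\phi)$. If $\Phi_1\le55C_1B$, set $l\leftarrow c-\phi$. Otherwise set $r\leftarrow c$.
   - Put $r^*=r+\epsilon$. For each $j\ge0$ with $c=r^*-2^j\epsilon\in[0,1]$, call Probe$(c,\epsilon)$. If $\Phi_2\le C_1b_1B$, return $\hat S$.
2. Estimate every mean within $\epsilon/2$, with total failure probability $\delta/2$, and return the $K$ arms with the largest estimates.

#### 3.4.1 Correctness of Algorithm 3

There are at most $2L^2$ calls to Probe. With probability at least $1-\delta/2$, Lemma 10(a) holds for all of them. A set returned in Step 1 then has regret at most $\lambda\epsilon$, where $\lambda=2C_1b_1+6$. Step 2 errs with probability at most $\delta/2$. This argument applies to every instance, whether or not it lies in $\mathcal I_X$.

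#### 3.4.2 Complexity of Algorithm 3

Let $N^*$ be the least sufficient value among $1,2,4,\dots$, so that $N^*=O(1+\mathrm{OPT}_\epsilon(\nu))$. The iteration with budget $N$ costs $\tilde O(NM)$ pulls. Hence all iterations with $N\le N^*$ fit within the claimed bound. If $N^*>n/\epsilon^2$, so does Step 2.

Otherwise, consider the iteration $N=N^*$, and assume the conclusions of Lemma 10 for all its calls. This assumption fails with probability at most $4L2^{-L}$. The while loop maintains
$$G(l)\le(110C_1+2)B\qquad\text{and}\qquad r\ge c_0 .$$
The first invariant follows from Lemma 10(a). The second could be broken only if $c<c_0\le r=c+\phi$. In that case the test passes, by Lemmas 3 and 10(b), and $r$ is unchanged.

After the loop we have $c_0+\epsilon\le r^*\le l+4\epsilon$, so $G(r^*)\le(110C_1+6)B$. Some $j\ge0$ satisfies $(r^*-c_0)/2<2^j\epsilon\le r^*-c_0$. The corresponding level lies in $[c_0,(c_0+r^*)/2]$ and is $b_1$-stable by Lemma 3. By Lemma 10(b), the algorithm returns at this level or earlier.

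The whole algorithm never uses more than $\mathrm{poly}(n,1/\epsilon,L)$ pulls. So the exceptional event adds $O(1)$ to the expected cost. This proves Theorem 4. $\square$

## 4 A Lower Bound

In this section we prove Theorem 2. Section 4.1 constructs the instances. Section 4.2 shows that each one is easy for some correct algorithm, and Section 4.3 shows that no algorithm finds all of them easy.

### 4.1 The Tagged Instances

Set
$$k=\min\{K,\lfloor N^{1-2/m}\rfloor\},\qquad\Delta=\frac1{16\sqrt N},\qquad\epsilon=\frac{k\Delta}{2K}.$$
Each instance has $K-k$ Bernoulli arms of mean $3/4$ and $n-K-k$ Bernoulli arms of mean $1/4$. We call these arms *easy*. Under the hypotheses of Theorem 2, either $N\ge n\ln n$ or there are no easy arms. The remaining $2k$ *hard* arms are indexed by $(j,s)\in[k]\times\{\pm1\}$.

A *tag* is a measure of total mass at most $1/4$ on $X\setminus\{0,1\}$. We give the hard arms distinct tags, the same in every instance.

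- For finite $m$, put $d=m-2$ and $g=\lceil(2k)^{1/d}\rceil$. Use tags that give each of the $d$ interior values a mass in $\{0,1,\dots,g-1\}/(4dg)$. There are $g^d\ge2k$ of them.
- For $m=\infty$, use atoms of mass $1/4$ at $2k$ distinct points of $(0,1)$.

For $\xi\in\{\pm1\}^k$, define $\nu_\xi$ as follows. Arm $(j,s)$ agrees with its tag on $X\setminus\{0,1\}$, and its remaining mass is divided between $0$ and $1$ so that its mean is $\frac12+s\xi_j\Delta$. Both endpoint masses are at least $\frac12-\Delta-\frac14\ge\frac3{16}$. Exactly $K$ arms have mean above $1/2$, and the multiset of means does not depend on $\xi$.

For finite $m$, a tag can be read with any fixed error probability by rounding the frequencies in $O(g^2)$ pulls. Reading all tags therefore costs $O(k^{m/(m-2)})=O(N)$ pulls. For $m=\infty$ it costs $O(k)=O(N)$.

### 4.2 A Fast Algorithm for Each Instance

We first describe the spot check. Let $Z$ be any set of $2k$ arms of an arbitrary instance, and let $T\subseteq Z$. Put $y_i=(\frac12-\theta_i)_+$ for $i\in T$, and $y_i=(\theta_i-\frac12)_+$ for $i\in Z\setminus T$. Let $\zeta=\Delta/(16\lambda)$.

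**Lemma 11.** *There are a constant $\kappa=\kappa(\lambda)>0$ and a test using $O(\zeta^{-2})$ pulls with the following properties.*

*(a) If the average of the $y_i$ exceeds $4\zeta$, the test rejects with probability at least $0.9$.*

*(b) If all $y_i\le\Delta$, and at most a $\kappa$ fraction of them are positive, it accepts with probability at least $0.9$.*

*Proof.* For each $j\ge1$ with $s_j=2^j\zeta\le1$, draw $a_j=3j^22^j$ arms independently and uniformly from $Z$. Estimate each of their means within $s_j/4$, using fresh pulls and failure probability $1/(40j^2a_j)$. Reject if an estimate is on the wrong side of $1/2$ by more than $s_j/2$. The cost is $\sum_jO(a_jj/s_j^2)=O(\zeta^{-2})$. All estimates meet their accuracy with probability at least $0.95$.

(a) We have $y_i\le2\zeta+\sum_js_j\mathbf 1\{y_i\ge s_j\}$. So for some $j$, at least a $1/(j^22^j)$ fraction of the arms have $y_i\ge s_j$. One of them is drawn at level $j$ with probability at least $1-e^{-3}>0.95$, and an accurate estimate of it causes rejection.

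(b) Take $\kappa=1/\big(20\sum_{j:\,2^j<64\lambda}a_j\big)$. With probability at least $0.95$, no arm with $y_i>0$ is drawn at a level with $s_j<4\Delta$. At the other levels $y_i\le s_j/4$. Accurate estimates then cause no rejection. $\square$

*Proof of Theorem 2(a).* Fix $\xi$. The algorithm $\mathcal A_\xi$ runs rounds $r=1,\dots,R$, with $\delta_r=2^{-r}/100$. Each round uses fresh pulls and has three steps.

1. If the construction has easy arms, estimate all $n$ means within $1/20$, with total failure probability $\delta_r$. Accept the arms with estimates above $0.65$, and reject those below $0.35$. Abandon the round unless exactly $K-k$ arms are accepted and $n-K-k$ are rejected. Let $Z$ be the remaining $2k$ arms.
2. Read the tag of each arm in $Z$, with error probability $\kappa/20$. Let $T$ be the set of arms whose decoded tag belongs to an arm of mean $\frac12+\Delta$ in $\nu_\xi$. Add or remove as few arms as possible to make $|T|=k$.
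3. Apply Lemma 11, repeated $O(r)$ times with a majority vote to reduce its error to $\delta_r$. If it accepts, return $T$ together with the arms accepted in Step 1.

If no round returns, sample all arms equally to find an $(\epsilon/\lambda)$-top-$K$ set with probability $0.95$.

On an arbitrary instance, Steps 1 and 3 err with total probability at most $0.02$. If they do not err, (1) shows that a set $\hat S$ returned in Step 3 satisfies
$$K\mathcal R_{\hat S}\le\ell_{1/2}(\hat S)\le2k\cdot4\zeta=\epsilon K/\lambda .$$
So $\mathcal A_\xi$ is $(\epsilon/\lambda,0.1)$-correct, whatever Step 2 does.

Now run $\mathcal A_\xi$ on any ordering of $\nu_\xi$, and suppose that Step 1 succeeds. By Markov's inequality, at most $\kappa k$ tags are misread with probability at least $0.9$. Adjusting the size at most doubles the number of misplaced arms, so Lemma 11(b) applies. Each round therefore returns with probability at least $0.8$. Round $r$ costs $O(rN)$ pulls. Choose $R$ so that $0.2^R$ times the cost of the final uniform sampling is at most $1$. The expected cost is then $O(N)$. $\square$

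### 4.3 No Algorithm Is Fast on All of Them

*Proof of Theorem 2(b).* Take an $(\epsilon,0.1)$-correct algorithm, and regard the random ordering as part of it. Let $\bar C$ be its average cost on $\nu_\xi$ for uniform $\xi$. Suppose that $\bar C\le k/(43000\Delta^2)$.

Let $\xi^{(j)}$ be $\xi$ with coordinate $j$ flipped. This flip affects only the two arms $(j,\pm1)$, and it changes their endpoint masses by $2\Delta$. For each of them,
$$h^2\le\chi^2\le2(2\Delta)^2\cdot\tfrac{16}3\le43\Delta^2 .$$
By Lemma 1 and Jensen's inequality, the total variation distance between the outputs on $\nu_\xi$ and $\nu_{\xi^{(j)}}$, averaged over $\xi$ and $j$, is at most $\sqrt{430\Delta^2\bar C/k}\le0.1$.

Call a hard arm *misplaced* if it is selected with mean below $1/2$, or omitted with mean above $1/2$. For any fixed output, arm $(j,s)$ is misplaced under exactly one of $\xi$ and $\xi^{(j)}$. So its two misplacement probabilities sum to at least $1-\mathrm{TV}$. On average over $\xi$, at least $0.9k$ hard arms are therefore misplaced.

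By (1) with $c=1/2$, an $\epsilon$-top-$K$ set misplaces at most $\epsilon K/\Delta=k/2$ hard arms. Correctness bounds the expected number by $k/2+0.1\cdot2k=0.7k$, a contradiction. Hence
$$\bar C=\Omega(k/\Delta^2)=\Omega\big(N\min\{K,N^{1-2/m}\}\big).\qquad\square$$

Corollary 3 is the case $N=(32\epsilon)^{-2}$, where $k=K$ and $\Delta=2\epsilon$.

## 5 Conclusion and Future Work

For aggregate regret with $m$-valued rewards, the best exponent relating the cost of a single algorithm to the instance-wise optimum is $2-2/m$. The program of [4] can thus be completed, up to logarithms and a constant factor in $\epsilon$, for Bernoulli arms with means in $[1/4,3/4]$. It cannot be completed for any larger set of reward values.

Our upper bound leaves three refinements open: its logarithmic factors, the constant rescaling of $\epsilon$, and means near $0$ or $1$. It would also be interesting to determine how the exponent changes when the benchmark must succeed with probability exponentially close to one, since spot checks then become expensive.

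## Appendix

### Proof of Lemma 1

Let $\Lambda=\sum_i\mathbf E_\nu[n_i]h^2(\mathcal D_i,\mathcal D_i')$, and run the algorithm on $\nu$. Let $Y_t$ be the square root of the likelihood ratio of $\nu'$ to $\nu$ after $t$ pulls, and let $Y_*$ be its value at termination. The Hellinger affinity of the two complete runs is $\mathbf EY_*$. By data processing, $h^2(P,P')\le2-2\mathbf EY_*$.

A pull of arm $i$ multiplies $Y_t$ by a factor with conditional mean $1-h^2(\mathcal D_i,\mathcal D_i')/2$. Also, $Y_t^2$ is a supermartingale. Let $Z$ be the value of $Y_t$ at termination or at the first time it exceeds $2$, whichever comes first. Then $\mathbf EZ^2\le1$. Summing the drifts gives $\mathbf EZ\ge1-\Lambda$, where boundedness in $L^2$ justifies passing to the limit. Hence $\mathbf E(Z-1)^2\le2\Lambda$.

If $Z\le2$, then $Y_*=Z$. If $Z>2$, then $Z\le2(Z-1)^2$. In both cases $Y_*\ge Z-2(Z-1)^2$. So $\mathbf EY_*\ge1-5\Lambda$, and the lemma follows. $\square$

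### Proof of Lemma 5

Split the distributions into $m$ parts according to a most likely value $x^*$. In one part, use the coordinates $y_x=\sqrt{p_x}\in[0,1)$ for $x\ne x^*$. Since $p_{x^*}\ge1/m$, the remaining coordinate $\sqrt{p_{x^*}}$ is an $O_m(1)$-Lipschitz function of $y$. Cut $[0,1)^{m-1}$ into half-open cubes of side $1/g$. The distributions of this part in one cube have Hellinger diameter $O_m(1/g)$.

The mean equals $x^*+\sum_{x\ne x^*}(x-x^*)y_x^2$. It strictly increases when every $y_x$ moves in the direction $\operatorname{sign}(x-x^*)$. The cubes split into at most $(m-1)g^{m-2}$ diagonal chains in this direction. In each chain, at most one cube contains a point with the given mean. Choose one distribution of that mean from each cube containing one, and take $g=\Theta_m(2^t)$. $\square$

## References

[1] S. Agrawal, S. Juneja and P. Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. ALT, 2020.

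[2] P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[3] O. Ben-Eliezer, T. Grossman and M. Naor. On the instance optimality of detecting collisions and subgraphs. Preprint, 2023.

[4] J. Chen, X. Chen, Q. Zhang and Y. Zhou. Adaptive multiple-arm identification. ICML, 2017. arXiv:1706.01026.

[5] L. Chen, J. Li and M. Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. AISTATS, 2017. arXiv:1702.03605.

[6] X. Chen, S. Gopi, J. Mao and J. Schneider. Competitive analysis of the top-$K$ ranking problem. SODA, 2017. arXiv:1605.03933.

[7] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019. arXiv:1902.03475.

[8] N. Duffield, C. Lund and M. Thorup. Learn more, sample less: control of volume and variance in network measurement. IEEE Transactions on Information Theory, 2005.

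[9] D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.

[10] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[11] T. Grossman, I. Komargodski and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. ITCS, 2020.

[12] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

[13] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020. arXiv:1906.06594.

[14] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021. arXiv:1904.09228.

[15] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[16] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.

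[17] M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017. arXiv:1702.05186.

[18] C. Tao, S. Blanco, J. Peng and Y. Zhou. Thresholding bandit with optimal aggregate regret. NeurIPS, 2019. arXiv:1905.11046.

[19] J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

[20] Y. Zhou, X. Chen and J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. ICML, 2014.
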